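\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Oc}{\mathcal O}
\newcommand{\ah}{\widehat\alpha}
\newcommand{\al}{\underline\alpha}
\newcommand{\au}{\overline\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ureg}{U^{\rm reg}}

\title{When Can Contracts under Volatility Ambiguity\\ Be Written on Sampled Output?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the moral hazard model of Mastrolia and Possama\"i \cite{MP}, we ask whether the Principal can approach her value with Lipschitz functions of finitely many observations of the output. Utilities are exponential, with risk aversions $R_A$ and $R_P$. Effort is bounded, has a strictly convex $C^1$ cost $k$, and is selected as in \cite{MP}. The two parties' variance intervals overlap, are bounded away from $0$ and $\infty$, and are Lipschitz in time and output. We prove that the answer is positive for all such beliefs if and only if
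\[
k'(0)=0\quad\text{and}\quad (k')^\nu\ \text{is convex},\qquad \nu:=\frac{2}{1-\sqrt{R_P/(R_A+R_P)}}.
\]
Otherwise, for some beliefs, a loss remains in the high--frequency limit. No contract with a c\`adl\`ag sensitivity to the output avoids it, however it uses the quadratic variation. In an example, the loss amounts to almost half of the riskless surplus.
\end{abstract}

\section{Introduction}

Contracts are studied in continuous time because they are easier to compute there, but they are enforced on accounts which are closed at finitely many dates. In the model of Holmstr\"om and Milgrom \cite{HM} this makes no difference, since the optimal salary is affine in the terminal output. Hellwig and Schmidt \cite{HS} obtained that model as a limit of discrete ones, while Sadzik and Stacchetti \cite{SS} showed that such limits can depend on details of the information structure.

\vspace{0.5em}
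The matter is more delicate when the volatility is not fixed in advance. Cvitani\'c, Possama\"i and Touzi \cite{CPT} let the Agent control it. Mastrolia and Possama\"i \cite{MP} and Sung \cite{Sung} let ``Nature'' choose it against two ambiguity--averse parties, and Hern\'andez Santib\'a\~nez and Mastrolia \cite{VUCA} extended this analysis to other dynamics and utilities. The resulting contracts contain an integral $\int Z\,dB$ against the output $B$, and an integral against $\langle B\rangle$. The second one is usually seen as the obstacle to implementation. For the first, \cite[Section 4.3.2]{MP} suggests Riemann sums, and a footnote in \cite[Section 2.1]{MP} expects the value to be unchanged if $Z$ has to be regular enough for the pathwise integral of Karandikar \cite{Kar}.

\vspace{0.5em}
This paper determines what the Principal loses when the salary must be a Lipschitz function of $B_{T/n},\dots,B_T$ and $n$ is large. We work in the Markovian ``learning'' model of \cite{MP}, with overlapping Lipschitz variance intervals bounded away from $0$ and $\infty$, and we keep the rule of \cite{MP} for the Agent's response. It turns out that the integral against $\langle B\rangle$ can be replaced by a sum at vanishing cost, and that the integral against $B$ sometimes cannot. Indeed, the optimal piece rate $Z_t$ depends on the spot variance $d\langle B\rangle_t/dt$. If $Z$ has left limits, Nature can switch faster than it does, and the order of the moves is reversed. Theorem \ref{th:values} shows that the sampled values converge to the value of such contracts, and identifies it through a lower Isaacs equation. The unrestricted value is given by the upper one.

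\vspace{0.5em}
Our main result, Theorem \ref{th:main}, says for which costs the order is irrelevant. The two values agree for all beliefs in our class exactly when $k'(0)=0$ and $(k')^\nu$ is convex, with $\nu$ as in the abstract. The expectation of \cite{MP} is thus correct for $k(a)=ca^2$, and it fails for some beliefs as soon as the first unit of effort has a positive marginal cost. For $k(a)=ca^\gamma$ with $\gamma>1$, the condition reads
\begin{equation}\label{eq:power}
\gamma\ \geq\ \frac12\left(3-\sqrt{\frac{R_P}{R_A+R_P}}\right).
\end{equation}
The loss can be large. In Proposition \ref{pr:size}, a project with a linear--quadratic cost yields almost half of its riskless surplus under continuous observation, and at most an arbitrarily small fraction of it at any sampling frequency.

\vspace{0.5em}
Section \ref{sec:model} sets up the model and Section \ref{sec:values} computes the values. Section \ref{sec:crit} contains the criterion and the example, and Section \ref{sec:comp} relates them to earlier work. The PDE estimates are proved in the Appendix.

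\section{The model}\label{sec:model}

\subsection{The stochastic basis and the ambiguity sets}

Fix $T>0$ and $0<m\leq M$. Let $B$ be the canonical process on the space of continuous real paths on $[0,T]$ starting from $0$, and $(\Fc_t)$ its raw filtration. All processes are progressively measurable. Let $\Pc$ be the set of laws under which $B$ is a martingale with $d\langle B\rangle_t=\ah_tdt$ and $\ah\in[m,M]$, the density $\ah$ being defined pathwise \cite{Kar}. For an interval--valued map $I$, set
\[
\Pc_I:=\big\{\P\in\Pc,\ \ah_t\in I(t,B_t),\ dt\otimes\P\text{--a.e.}\big\}.
\]
The priors of the Agent (he) and of the Principal (she) are $\Pc_A:=\Pc_{D_A}$ and $\Pc_P:=\Pc_{D_P}$. The next two assumptions are in force throughout.

\begin{Assumption}\label{as:D}
$D_A(t,x)$ and $D_P(t,x)$ are closed subintervals of $[m,M]$, with endpoints Lipschitz on $[0,T]\times\R$. Their intersection $D(t,x)$ is never empty.
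\end{Assumption}

\begin{Assumption}\label{as:k}
The cost $k$ is $C^1$ and strictly convex on $[0,a_{\max}]$, with $k(0)=0\leq k'(0)$.
\end{Assumption}

For $\P\in\Pc$ and a bounded process $b$, let $\P^b$ have density $\mathcal E(\int b\,\ah^{-1}dB)_T$ with respect to $\P$. Then $B^b:=B-\int b\,dt$ is a $\P^b$--martingale, and
\begin{equation}\label{eq:CS}
\E^{\P^b}|X|\leq C\,\E^\P[X^2]^{1/2},
\end{equation}
where $C$ depends only on $m$, $T$ and $\sup|b|$. An effort is a process $a$ with values in $[0,a_{\max}]$. We write $k^*(z):=\max_{a\in[0,a_{\max}]}\{az-k(a)\}$. The maximiser $a^\star(z)$ is continuous and non--decreasing. It equals $0$ for $z\leq k'(0)$ and $a_{\max}$ for $z\geq k'(a_{\max})$. We fix a concave modulus of continuity $\varpi$ of $a^\star$ with $\varpi(y)\geq y$.

\subsection{The contracting problem}

Given a salary $\xi$, the Agent maximises $\inf_{\P\in\Pc_A}\E^{\P^a}[-e^{-R_A(\xi-\int_0^Tk(a_t)dt)}]$ over efforts $a$, and he requires a certainty equivalent of at least $R_0$. Following \cite[Sections 4.1 and 4.2]{MP}, we describe a salary by the solution of his second--order BSDE.

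\begin{Definition}\label{def:contract}
A contract is a triple $(Y_0,Z,K)$ with $Y_0\geq R_0$, such that $\int_0^TZ_t^2dt\in L^2(\P)$ for all $\P\in\Pc_A\cup\Pc_P$. Under every $\P\in\Pc_A$, the process $K$ must start from $0$, be non--decreasing and integrable, and satisfy
\begin{equation}\label{eq:min}
\inf\big\{\E^{\P'}[K_T-K_t],\ \P'\in\Pc_A,\ \P'=\P\text{ on }\Fc_{t+}\big\}=0,\quad t<T.
\end{equation}
The contract pays $\xi:=Y_T$, where
\begin{equation}\label{eq:Y}
Y_t=Y_0+\int_0^t\Big(\frac{R_A}2\ah_uZ_u^2-k^*(Z_u)\Big)du+\int_0^tZ_udB_u+K_t .
\end{equation}
\end{Definition}

Nothing is required of $K$ in the scenarios that the Agent rules out. The stochastic integrals can be aggregated as in \cite{MP}, but we only use them under one law at a time.

\vspace{0.5em}
As in \cite{MP}, the Agent responds with the effort $a^\star(Z)$. Its optimality is easily checked when $Z$ is bounded, as it is in every contract constructed below. Indeed,
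\[
e^{-R_A(\xi-Y_0-\int_0^Tk(a_t)dt)}=\mathcal E\Big(-R_A\int Z\,dB^a\Big)_T\,e^{R_A\int_0^T(k^*(Z_t)-a_tZ_t+k(a_t))dt-R_AK_T}.
\]
Since $K_T\geq0$, the effort $a^\star(Z)$ secures the certainty equivalent $Y_0$. By \eqref{eq:min} and \eqref{eq:CS}, no effort secures more. The certainty equivalent of the Principal is
\[
J(Y_0,Z,K):=\inf_{\P\in\Pc_P}\Big\{-\frac1{R_P}\log\E^{\P^{a^\star(Z)}}\big[e^{-R_P(B_T-\xi)}\big]\Big\}.
\]

\begin{Definition}\label{def:reg}
A contract is regular if, for every $\eps>0$, there is a process $Z'$ which has finite left limits on $(0,T]$, almost surely under each $\P\in\Pc_A$, and satisfies
\[
\sup_{\P\in\Pc_A}\E^\P\int_0^T\big(|Z_t-Z'_t|\wedge1\big)dt\leq\eps.
\]
\end{Definition}

This covers all c\`adl\`ag, c\`agl\`ad and piecewise constant $Z$. These may depend on the past of $\langle B\rangle$, and there is no new restriction on $K$. We denote by $U$ and $\Ureg$ the suprema of $J$ over all contracts and over regular contracts.

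\subsection{Three parabolic equations}

Set $\bar R:=R_A+R_P$, $\lambda:=R_P/\bar R$ and $r:=R_AR_P/\bar R$. When a unit of output is worth $p$, a piece rate $z$ generates a surplus and a cost of risk given by
\[
s(z,p):=p\,a^\star(z)-k(a^\star(z)),\qquad Q(z,p):=R_Az^2+R_P(p-z)^2=rp^2+\bar R(z-\lambda p)^2.
\]
Since $s(z,p)=k^*(z)+(p-z)a^\star(z)$ and $(k^*)'=a^\star$, we have
\begin{equation}\label{eq:ds}
d_zs(z,p)=(p-z)\,da^\star(z).
\end{equation}
Hence projecting $z$ on the segment joining $\lambda p$ and $p$ neither decreases $s$ nor increases $Q$. All maxima in $z$ below can be taken over this segment. Define
\begin{align*}
h(\alpha,z,p,q)&:=s(z,p)+\tfrac\alpha2\big(q-Q(z,p)\big),&
H^A(t,x,p,q)&:=k^*(p)+\min_{\alpha\in D_A(t,x)}\tfrac\alpha2(q-R_Ap^2),\\
H^+(t,x,p,q)&:=\min_{\alpha\in D(t,x)}\max_{z\in\R}h(\alpha,z,p,q),&
H^-(t,x,p,q)&:=\max_{z\in\R}\min_{\alpha\in D(t,x)}h(\alpha,z,p,q).
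\end{align*}
We abbreviate $H[u]:=H(t,x,u_x,u_{xx})$. A function on $[0,T']\times\R$ is called classical if it is continuous, is $C^{1,2}$ for $t<T'$, and has a bounded derivative in $x$. H\"older continuity refers to the distance $|t-t'|^{1/2}+|x-x'|$. The next result is proved in the Appendix.

\begin{Proposition}\label{pr:pde}
Let $H\in\{H^A,H^+,H^-\}$ and $T'\in(0,T]$.

$(i)$ If $u,u'$ are classical, $u-u'$ is bounded and $u_t+H[u]\geq0\geq u'_t+H[u']$, then $u-u'\leq\sup_x(u-u')(T',x)$.

$(ii)$ For Lipschitz $\varphi$, the problem $u_t+H[u]=0$, $u(T',\cdot)=\varphi$, has a unique classical solution with $u-\varphi$ bounded. It is uniformly continuous, and $u_t,u_{xx}$ are bounded for $t\leq T'-\delta$, for each $\delta>0$. Its modulus of continuity and all these bounds, including the one on $u_x$, depend on $\varphi$ only through its Lipschitz constant.

$(iii)$ If $\varphi',\varphi'',\varphi'''$ are bounded by $C_0$, then $u_t,u_x,u_{xx}$ are bounded and $\theta$--H\"older on $[0,T']\times\R$ for some $\theta\in(0,1)$. The exponent and the bounds depend on $(\varphi,T')$ only through $C_0$.
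\end{Proposition}

We let $V^\pm$ be the solutions of
\begin{equation}\label{eq:isaacs}
V^\pm_t+H^\pm[V^\pm]=0,\qquad V^\pm(T,x)=x.
\end{equation}
As $H^-\leq H^+$, we have $V^-\leq V^+$.

\section{The second--best problem: two values}\label{sec:values}

\subsection{The reply of Nature}

Against an exposure with left limits, Nature can be close to optimal at nearly all times.

\begin{Lemma}\label{le:nature}
Let $I\in\{D,D_A\}$, and let $c$ have finite left limits on $(0,T]$, almost surely under each law in $\Pc_I$. For any $\P\in\Pc_I$, $t_0<T$ and $\eps>0$, there is $\P'\in\Pc_I$, equal to $\P$ on $\Fc_{t_0}$, such that $\P'$--a.s.
\[
\ah_tc_t\leq\min_{\alpha\in I(t,B_t)}\alpha c_t+M\eps
\]
for all $t\in[t_0,T]$ outside a set of Lebesgue measure at most $\eps$.
\end{Lemma}

\begin{proof}
Write $I=[\al,\au]$, and define stopping times of the raw filtration by $\tau_0:=t_0$ and
\[
\tau_{j+1}:=T\wedge\inf\Big\{t\geq\tau_j,\ \int_{\tau_j}^t{\bf 1}_{\{(-1)^jc_u<-\eps\}}du=\eps2^{-j-1}\Big\}.
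\]
Let $X$ have law $\P$ up to $t_0$, and let $W$ be an independent Brownian motion. Successively on $[\tau_j(X),\tau_{j+1}(X)]$, solve the Lipschitz equation $dX=\al(t,X)^{1/2}dW$ if $j$ is even, and $dX=\au(t,X)^{1/2}dW$ if $j$ is odd. This martingale has bounded quadratic variation, so it extends continuously to $\tau_\infty:=\lim\tau_j$. Continue with $\al$ afterwards. The law $\P'$ of $X$ belongs to $\Pc_I$.

If all the $\tau_j$ are smaller than $T$, they increase strictly, and $c$ takes values below $-\eps$ and above $\eps$ in every left neighbourhood of $\tau_\infty$. This event is $\P'$--null, so finitely many intervals $[\tau_j,\tau_{j+1}]$ cover $[t_0,T]$. On the $j$th one, the inequality holds a.e. on $\{(-1)^jc\geq-\eps\}$. The remaining times have total measure at most $\eps$.
\end{proof}

\subsection{The Agent's problem for a sampled salary}

Let $\Delta:=T/n$ and $t_i:=i\Delta$. A sampled salary is $\xi=\phi_n(B_{t_1},\dots,B_{t_n})$, where $\phi_n$ is Lipschitz, with an arbitrary constant. We use the backward recursion by which Peng \cite{Peng} defines $G$--expectations. For $i<n$ and ${\bf x}=(x_1,\dots,x_i)$, let $y^i(\cdot,\cdot\,;{\bf x})$ solve $y_t+H^A[y]=0$ with value $\phi_{i+1}({\bf x},\cdot)$ at time $t_{i+1}$. Put $\phi_i({\bf x}):=y^i(t_i,x_i;{\bf x})$, with $x_0:=0$. By Proposition \ref{pr:pde}$(i)$--$(ii)$, $\phi_i$ is again Lipschitz. For $t\in[t_i,t_{i+1})$, evaluating at $(t,B_t;B_{t_1},\dots,B_{t_i})$, set
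\begin{equation}\label{eq:samp}
Y_t:=y^i,\quad Z_t:=y^i_x,\quad \Gamma_t:=y^i_{xx}-R_AZ_t^2,\quad \dot K_t:=\tfrac12\Big(\ah_t\Gamma_t-\min_{\alpha\in D_A(t,B_t)}\alpha\Gamma_t\Big).
\end{equation}
Thus the effort $a^\star(Z)$ is defined on every path, including those that the Agent rules out.

\begin{Lemma}\label{le:samp}
If $\phi_0\geq R_0$, then \eqref{eq:samp} defines a regular contract, with bounded $Z$, which pays $\xi$.
\end{Lemma}

\begin{proof}
The process $Z$ is bounded, and $Y$ is continuous with $Y_T=\xi$. Under any $\P\in\Pc$, It\^o's formula gives \eqref{eq:Y} with $K=\int\dot K\,dt$. This integral is improper at the dates $t_i$, and it converges because the other terms of \eqref{eq:Y} are continuous. Under $\Pc_A$ we have $\dot K\geq0$.

Let $E_\delta:=\bigcup_i[t_i,t_{i+1}-\delta]$. The processes $Z{\bf 1}_{E_\delta}$ have left limits, so the contract is regular. To check \eqref{eq:min}, apply Lemma \ref{le:nature} from time $t+\delta$, with $I=D_A$ and $c=\Gamma{\bf 1}_{E_\delta}$. Under the resulting law, $K$ increases by at most $C_\delta\eps$ on $E_\delta\cap[t+\delta,T]$. The rest of $[t,T]$ is covered by $n+1$ intervals of length $\delta$. By \eqref{eq:Y} and the uniform continuity of the $y^i$, the expected increments of $K$ on these intervals tend to $0$ with $\delta$, uniformly on $\Pc$. Let $\eps\to0$, then $\delta\to0$.
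\end{proof}

We denote by $U^n$ the supremum of $J$ over these contracts. Then $U^n\leq\Ureg\leq U$.

\subsection{The Principal's problem}

Let $V$ be $V^+$ or $V^-$, and set
\[
\ell(t,x,\alpha,z):=V_t(t,x)+h\big(\alpha,z,V_x(t,x),V_{xx}(t,x)\big),\qquad \ell_t:=\ell(t,B_t,\ah_t,Z_t).
\]
The positive part $\ell^+$ is bounded and vanishes for large $|z|$. It is uniformly continuous in $z$, uniformly in the other variables.

\begin{Lemma}\label{le:verif}
$(i)$ There is a constant $C$ such that, for every contract and every $\P\in\Pc_D$,
\[
J(Y_0,Z,K)\leq V(0,0)-R_0+C\Big(\E^\P\int_0^T\ell_t^+dt\Big)^{1/2}.
\]
$(ii)$ If $Z$ is bounded, then with $b_t:=a^\star(Z_t)-R_P\ah_t(V_x(t,B_t)-Z_t)$,
\[
J(Y_0,Z,K)=V(0,0)-Y_0-\frac1{R_P}\log\sup_{\P\in\Pc_P}\E^{\P^b}\Big[e^{R_P(K_T-\int_0^T\ell_tdt)}\Big].
\]
\end{Lemma}

\begin{proof}
Write $a:=a^\star(Z)$ and $\pi_t:=V_x(t,B_t)-Z_t$. It\^o's formula for $B_T=V(T,B_T)$ gives
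\[
X:=B_T-\xi+K_T=V(0,0)-Y_0+\int_0^T\Big(\ell_t+\frac{R_P}2\ah_t\pi_t^2\Big)dt+\int_0^T\pi_t\,dB^a_t,
\]
and $(ii)$ follows from Girsanov's theorem. For $(i)$, let $\bar\pi$ be the projection of $\pi$ on $[-N,N]$, and $\bar b:=a-R_P\ah\bar\pi$. By \eqref{eq:CS}, $\int_0^TZ_t^2dt$ is $\P^{\bar b}$--integrable. The entropy of $\P^{\bar b}$ relative to $\P^a$ is $\frac12R_P^2\,\E^{\P^{\bar b}}\int_0^T\ah_t\bar\pi_t^2dt$. Since $\P\in\Pc_A\cap\Pc_P$, we have $K_T\geq0$, and Jensen's inequality yields
\[
J\leq-\frac1{R_P}\log\E^{\P^a}[e^{-R_PX}]\leq V(0,0)-Y_0+\E^{\P^{\bar b}}\int_0^T\Big(\ell_t+\frac{R_P}2\ah_t(\pi_t-\bar\pi_t)^2\Big)dt.
\]
The integrand equals $\ell_t$ if $|\pi_t|\leq N$. Otherwise it is at most $C-\frac12mR_AZ_t^2$, which is negative once $N$ is large, independently of the contract. It is therefore at most $\ell_t^+$, and we conclude by \eqref{eq:CS} and the boundedness of $\ell^+$.
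\end{proof}

\begin{Theorem}\label{th:values}
Let Assumptions \ref{as:D} and \ref{as:k} hold.

$(i)$ $U=V^+(0,0)-R_0$, and this value is attained.

$(ii)$ $\Ureg=V^-(0,0)-R_0$, and there are $C,\theta>0$ such that, for all $n\geq1$,
\[
0\leq\Ureg-U^n\leq C\,\varpi(n^{-\theta/2}).
\]
\end{Theorem}

\begin{proof}
\textbf{Step 1: all contracts.} Take $V=V^+$ and $\bar\ell(t,x,\alpha):=\max_z\ell(t,x,\alpha,z)$. This function is uniformly continuous, and is convex and Lipschitz in $\alpha\in[m,M]$, with some constant $N$. Its minimum over $D(t,x)=[\al,\au]$ is $0$. Write a minimiser as $\al+\mu(\au-\al)$ at the nodes of a fine grid in $(t,x)$, and interpolate $\mu$ bilinearly. By convexity, this gives a Lipschitz selection $\alpha(t,x)\in D(t,x)$ along which $\bar\ell\leq\eps$. Under the law of the diffusion with variance $\alpha$, every contract has $\ell_t\leq\eps$. Lemma \ref{le:verif}$(i)$ gives $U\leq V^+(0,0)-R_0$.

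Conversely, take $Y_0=R_0$, let $Z_t$ be a bounded Borel selection of maximisers of $\ell(t,B_t,\ah_t,\cdot)$, and set $\dot K_t:=-N\,{\rm dist}(\ah_t,D_A(t,B_t))$. This is a contract, since $K=0$ under $\Pc_A$. The projection on $D_A$ of a point of $D_P$ lies in $D$, so $\ell_t\geq\dot K_t$ under $\Pc_P$. Lemma \ref{le:verif}$(ii)$ gives $J\geq V^+(0,0)-R_0$.

\vspace{0.5em}
\textbf{Step 2: regular contracts.} From now on $V=V^-$. Given a regular contract and $\eps>0$, take $Z'$ as in Definition \ref{def:reg}. Apply Lemma \ref{le:nature} from time $0$, with $I=D$ and $c_t=V_{xx}(t,B_t)-Q(Z'_t,V_x(t,B_t))$. By \eqref{eq:isaacs}, $\min_{\alpha\in D(t,x)}\ell(t,x,\alpha,z)\leq0$ for every $z$. Hence the resulting law $\P'$ satisfies
\[
\E^{\P'}\int_0^T\ell^+(t,B_t,\ah_t,Z'_t)dt\leq C\eps.
\]
Replacing $Z'$ by $Z$ changes the left--hand side by an amount which tends to $0$ with $\eps$. Lemma \ref{le:verif}$(i)$ gives $\Ureg\leq V^-(0,0)-R_0$.

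\vspace{0.5em}
\textbf{Step 3: a sampled contract.} Define
\[
\Lambda(t,x,z,g):=\min_{\alpha\in D_P(t,x)}\Big\{\ell(t,x,\alpha,z)-\frac{\alpha g}2\Big\}+\min_{\alpha\in D_A(t,x)}\frac{\alpha g}2 .
\]
For each $(t,x)$ there is $(z,g)$, in a fixed bounded set, with $\Lambda(t,x,z,g)=0$. Indeed, let $z$ attain the maximum in $H^-[V]$, and put $c:=V_{xx}-Q(z,V_x)$. Since $D_A$ and $D_P$ are overlapping intervals,
\begin{equation}\label{eq:infconv}
\min_{\alpha\in D}\alpha c=\max\Big\{\min_{\alpha\in D_P}\alpha c,\ \min_{\alpha\in D_A}\alpha c\Big\},
\end{equation}
so either $g=0$ or $g=c$ works.

Choose such a pair at each point $(t_i,j\sqrt\Delta)$, $j\in\mathbb Z$. For $0<\delta<\sqrt\Delta$, let $(z_i,g_i)(\cdot)$ be the continuous function equal to this pair on $[j\sqrt\Delta,(j+1)\sqrt\Delta-\delta]$ and affine on the remaining open intervals. Call the union of the latter $G_\delta$. Let $y^{i,\bar x}$ solve $y_t+H^A[y]=0$ with
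\[
y^{i,\bar x}(t_{i+1},x)=z_i(\bar x)\tanh(x-\bar x)+\tfrac12\big(g_i(\bar x)+R_Az_i(\bar x)^2\big)\tanh^2(x-\bar x),
\]
and consider
\[
\xi:=R_0+\sum_{i=0}^{n-1}\Big(y^{i,B_{t_i}}(t_{i+1},B_{t_{i+1}})-y^{i,B_{t_i}}(t_i,B_{t_i})\Big).
\]
By Proposition \ref{pr:pde}$(i)$--$(ii)$, this is a Lipschitz function of the observations. Backward induction shows that $\phi_0=R_0$, and that $y^i(\cdot,\cdot\,;{\bf x})-y^{i,x_i}$ depends only on ${\bf x}$. By Proposition \ref{pr:pde}$(iii)$, $Z$ and $\Gamma$ are bounded and, on $[t_i,t_{i+1})$,
\[
|Z_t-z_i(B_{t_i})|+|\Gamma_t-g_i(B_{t_i})|\leq Cd_t^\theta,\qquad d_t:=\sqrt\Delta+|B_t-B_{t_i}|.
\]
Here $\theta$ is a H\"older exponent common to $V$ and the $y^{i,\bar x}$, and no constant depends on $n$ or $\delta$.

\vspace{0.5em}
\textbf{Step 4: its value.} Under $\Pc_P$ we have $\ell_t-\dot K_t\geq\Lambda(t,B_t,Z_t,\Gamma_t)$. Comparing with the grid point immediately to the left of $(t_i,B_{t_i})$, we see that the bounded process $e_t:=(\dot K_t-\ell_t)^+$ satisfies
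\[
e_t\leq C\varpi(d_t^\theta)+C{\bf 1}_{\{B_{t_i}\in G_\delta\}},\quad t\in[t_i,t_{i+1}).
\]
Use Lemma \ref{le:verif}$(ii)$, the bound $e^y\leq1+Cy$ for bounded $y\geq0$, Jensen's inequality and \eqref{eq:CS}. We obtain
\[
U^n\geq V^-(0,0)-R_0-C\varpi(n^{-\theta/2})-C\max_{i<n}\sup_{\P\in\Pc}\P(B_{t_i}\in G_\delta)^{1/2}.
\]
It remains to show that the last term vanishes as $\delta\to0$. For $i=0$, note that $0\notin G_\delta$. For $t>0$ we use a Gaussian barrier, as in \cite{HWZ}. The function
\[
f(u,y):=(t+\delta^2-u)^{-m/(2M)}\exp\Big(-\frac{(y-x)^2}{2M(t+\delta^2-u)}\Big)
\]
satisfies $f_u+\frac\alpha2f_{yy}\leq0$ for $u\leq t$ and $\alpha\in[m,M]$. Hence $\P(|B_t-x|\leq\delta)\leq C(\delta^2/t)^{m/(2M)}$ for all $x\in\R$ and $\P\in\Pc$. As $\E^\P[B_t^2]\leq MT$, and a bounded set meets a bounded number of the intervals of $G_\delta$, the claim follows. Together with Step 2 and $U^n\leq\Ureg$, this proves $(ii)$.
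\end{proof}

\section{When do the two values coincide?}\label{sec:crit}

\subsection{A criterion on the cost function}

For $p>0$, we express the surplus in terms of the squared distance of the piece rate from its risk--sharing level $\lambda p$:
\[
S_p(u):=s(\lambda p+\sqrt u,p),\qquad 0\leq u\leq(1-\lambda)^2p^2.
\]
This function is continuous, non--negative and non--decreasing, and
\begin{equation}\label{eq:hu}
h(\alpha,\lambda p+\sqrt u,p,q)=S_p(u)+\tfrac\alpha2\big(q-rp^2-\bar Ru\big).
\end{equation}
Recall that $\nu=2/(1-\sqrt\lambda)$.

\begin{Lemma}\label{le:concave}
$S_p$ is concave for every $p>0$ if and only if $k'(0)=0$ and $(k')^\nu$ is convex.
\end{Lemma}

\begin{proof}
The function $A(y):=a^\star(y^{1/\nu})$ vanishes on $[0,k'(0)^\nu]$, then coincides with the inverse of $(k')^\nu$, and is finally constant. The condition on $k$ therefore means that $A$ is concave on $[0,\infty)$.

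If $A$ is concave, then $a^\star$ is locally Lipschitz and right--differentiable on $(0,\infty)$. By \eqref{eq:ds}, the same is true if all the $S_p$ are concave. So we may use right derivatives, and $A$ is concave if and only if $\beta(z):=z^{1-\nu}(a^\star)'(z)\geq0$ is non--increasing. For $z=\lambda p+\sqrt u\in(\lambda p,p)$,
\[
S_p'(u)=\frac{(p-z)(a^\star)'(z)}{2(z-\lambda p)}=\frac{p^{\nu-1}}2\,\psi(z/p)\beta(z),\qquad \psi(y):=y^{\nu-1}\frac{1-y}{y-\lambda}.
\]
Using $1-\lambda=(\nu-1)(1-\sqrt\lambda)^2$, we find on $(\lambda,1)$
\[
\frac{y\psi'(y)}{\psi(y)}=\nu-1-\frac{(1-\lambda)y}{(1-y)(y-\lambda)}=-(\nu-1)\frac{(y-\sqrt\lambda)^2}{(1-y)(y-\lambda)}.
\]
Thus $\psi$ is positive and decreasing, and $\psi'(\sqrt\lambda)=0$. If $\beta$ is non--increasing, so is every $S'_p$. Conversely, suppose that every $S_p'$ is non--increasing. Choosing $p=z/\sqrt\lambda$ gives, for all $z>0$ and small $\eps>0$,
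\[
\beta(e^\eps z)\leq\frac{\psi(\sqrt\lambda)}{\psi(e^\eps\sqrt\lambda)}\,\beta(z)\leq(1+C\eps^2)\beta(z),
\]
with $C$ independent of $z$. For $z'>z$, iterate this $N$ times with $\eps=N^{-1}\log(z'/z)$. Letting $N\to\infty$ yields $\beta(z')\leq\beta(z)$.
\end{proof}

If some $S_p$ is not concave, the Hamiltonians can differ at some $(p,q)$ with $q>rp^2$. This alone does not separate the values. The terminal condition in \eqref{eq:isaacs} has $(p,q)=(1,0)$, and the solution might never reach the bad set. The next two lemmas produce beliefs which take it there. Define
\[
\Oc:=\big\{(\sigma,p,q)\in\R^3,\ \sigma<k^*(p),\text{ and } s(z,p)<\sigma\text{ whenever }Q(z,p)\leq q\big\}.
\]
This set is open, because $Q$ is coercive in $z$. It is stable under decreasing $q$, and it contains $\Oc_0:=\{\sigma<k^*(p),\ q<rp^2\}$. We write $jV:=(-V_t,V_x,V_{xx})$.

\begin{Lemma}\label{le:inverse}
Let $V\in C^{1,2}([0,T]\times\R)$ satisfy $V(T,x)=x$. Suppose that $jV$ is Lipschitz and takes its values in a compact set $\mathcal K\subset\Oc$. Then $V=V^-$ for some beliefs $D_A=D_P$ which satisfy Assumption \ref{as:D} for suitable $m$ and $M$.
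\end{Lemma}

\begin{proof}
By compactness there is $\delta>0$ such that, for all $(\sigma,p,q)\in\mathcal K$ and $z\in\R$,
\[
\sigma\leq k^*(p)-\delta,\qquad Q(z,p)\leq q+\delta\ \Longrightarrow\ s(z,p)\leq\sigma-\delta.
\]
On $\mathcal K$, define
\[
\au(\sigma,p,q):=\max_z\frac{2\,(s(z,p)-\sigma)^+}{\max\{Q(z,p)-q,\delta\}}.
\]
The maximum can be taken over a fixed compact set, so $\au$ is Lipschitz. The choice $z=p$ shows that it is bounded away from $0$. Take a constant $\al\in(0,\min\au]$ with $\al|q|\leq2\delta$ on $\mathcal K$.

If $Q(z,p)\leq q+\delta$, then $h(\al,z,p,q)\leq\sigma-\delta+\al|q|/2\leq\sigma$. Otherwise, the minimum of $h(\cdot,z,p,q)$ over $[\al,\au]$ is $s(z,p)-\au\,(Q(z,p)-q)/2\leq\sigma$. A maximiser in the definition of $\au$ has $s(z,p)>\sigma$, so it falls in the second case and gives equality. Hence $H^-[V]=-V_t$ for $D:=[\al,\au(jV)]$, and $V=V^-$ by uniqueness.
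\end{proof}

\begin{Lemma}\label{le:reach}
Let $(\sigma_0,p_0,q_0)\in\Oc$, with $\sigma_0>0$, $p_0>0$ and $q_0>rp_0^2$. There is a function $V$ as in Lemma \ref{le:inverse} with $jV(0,0)=(\sigma_0,p_0,q_0)$.
\end{Lemma}

\begin{proof}
We adjust the three coordinates in turn. Fix $\zeta\in C_c^\infty(\R;[0,1])$ equal to $1$ near $0$. Let $f(t,x):=1+(1/p_0-1)(1-t/T)\zeta(x/N_1)$, with $N_1$ so large that $|f_x|\leq r/2$, and
\[
V^1(t,x):=\int_0^x\frac{dy}{f(t,y)}-N_2(T-t).
\]
Then $V^1_x(0,0)=p_0$ and $V^1_{xx}-r(V^1_x)^2=-(f_x+r)/f^2$. For $N_2$ large we have $V^1_t\geq1$. Since $k^*\geq0$, $jV^1$ stays in a compact subset of $\Oc_0$.

Put $\kappa:=\sigma_0+V^1_t(0,0)>0$. The strict inequality $-V^1_t+\kappa<k^*(V^1_x)$ holds at the origin, hence on a compact neighbourhood of it. Fix $\delta$ so small that, for small $\eps$, the correction in
\[
V^2(t,x):=V^1(t,x)+\kappa\,\zeta(x/\delta)\int_t^\infty\zeta(u/\eps)du
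\]
is supported in this neighbourhood. The correction raises $-V_t$ by an amount in $[0,\kappa]$, and changes $V_x$ and $V_{xx}$ by $O(\eps)$. For small $\eps$, $jV^2$ thus stays in a compact subset of $\Oc_0$. Moreover $jV^2(0,0)=(\sigma_0,p_0,q_1)$ for some $q_1<rp_0^2<q_0$.

Finally take $\chi\in C_c^\infty(\R)$ with $\chi'(0)=0$ and $\chi''\leq\chi''(0)=1$, and set
\[
V(t,x):=V^2(t,x)+(q_0-q_1)\,\eta^2\chi(x/\eta)\zeta(t/\eta).
\]
Then $jV(0,0)=(\sigma_0,p_0,q_0)$. On the support of this correction, $jV$ is within $O(\eta)$ of a fixed segment $\{(\sigma_0,p_0,q),\ -C\leq q\leq q_0\}$. This segment is a compact subset of $\Oc$, so any small $\eta$ will do.
\end{proof}

\begin{Theorem}\label{th:main}
Fix $T,R_A,R_P>0$, and a cost $k$ satisfying Assumption \ref{as:k}. The following are equivalent.

$(i)$ For all $0<m\leq M$ and all beliefs satisfying Assumption \ref{as:D}, $\lim_nU^n=\Ureg=U$.

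$(ii)$ The same holds for all such beliefs with $D_A=D_P$.

$(iii)$ $k'(0)=0$ and $(k')^\nu$ is convex on $[0,a_{\max}]$.
\end{Theorem}

\begin{proof}
Assume $(iii)$. For $p\leq0$, the rate $z=\lambda p$ maximises $h$ for every $\alpha$. For $p>0$, the function \eqref{eq:hu} is affine in $\alpha$, and concave in $u$ by Lemma \ref{le:concave}, so the minimax theorem applies. Hence $H^+=H^-$, and Theorem \ref{th:values} gives $(i)$. Clearly $(i)$ implies $(ii)$.

Suppose that $(iii)$ fails. By Lemma \ref{le:concave}, there are $p_0>0$, $u_1<u_2$, $\mu\in(0,1)$ and $\sigma_0$ such that, with $u_0:=(1-\mu)u_1+\mu u_2$,
\[
0\leq S_{p_0}(u_0)<\sigma_0<(1-\mu)S_{p_0}(u_1)+\mu S_{p_0}(u_2)\leq k^*(p_0).
\]
Put $q_0:=rp_0^2+\bar Ru_0$. If $Q(z,p_0)\leq q_0$, then $z\leq\lambda p_0+\sqrt{u_0}\leq p_0$, so $s(z,p_0)\leq S_{p_0}(u_0)$ by \eqref{eq:ds}. Thus $(\sigma_0,p_0,q_0)\in\Oc$. Lemmas \ref{le:inverse} and \ref{le:reach} provide common beliefs with $jV^-(0,0)=(\sigma_0,p_0,q_0)$. When \eqref{eq:hu} is averaged over $u_1$ and $u_2$ with weights $1-\mu$ and $\mu$, the term in $\alpha$ cancels. Therefore $H^+(0,0,p_0,q_0)>\sigma_0$.

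If the non--negative function $V^+-V^-$ vanished at the origin, we would have $V^+_t\geq-\sigma_0$, $V^+_x=p_0$ and $V^+_{xx}\geq q_0$ there. This would give $V^+_t+H^+[V^+]>0$, contradicting \eqref{eq:isaacs}. Hence $\Ureg<U$, and $(ii)$ fails.
\end{proof}

\subsection{The size of the loss}

Without risk, the project would yield $k^*(1)$ per unit of time. In the next example $k^*(1)=(1-\eta)/2$.

\begin{Proposition}\label{pr:size}
Let $\delta\in(0,1/4)$. Take $a_{\max}=1$, $k(a)=(a+\eta a^2)/2$, $R_A=8$ and $R_P=\eta$. For every small enough $\eta>0$, there are common beliefs, independent of time and satisfying Assumption \ref{as:D}, such that for all $T\geq1$ and $n\geq1$
\[
U\geq\big(\tfrac14-\delta\big)T-R_0,\qquad U^n\leq\Ureg\leq\delta T-R_0.
\]
\end{Proposition}

\begin{proof}
Let $\au:\R\to[\eta/2,1/\eta]$ be Lipschitz and $1$--periodic. In each period, it equals $\eta/2$ on a calm interval of length $\eta$, and $1/\eta$ on an ambiguous interval of length $1-\eta-\eta^2$. Fix $\sigma\in(0,1/4)$. Let $q^\pm(y)$ be the value of $q$ at which $H^\pm$, computed with $p=1$ and the interval $[\eta/2,\au(y)]$, equals $\sigma$. These functions are continuous. They are bounded by $4/\eta$, since $H^\pm$ has slope at least $\eta/4$ in $q$ and $|H^\pm|\leq1/2$ at $q=0$.

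On the calm interval, $H^\pm=\frac12+\frac\eta4q+O(\eta)$, so $\eta q^\pm=4\sigma-2+O(\eta)$.

On the ambiguous interval, average $h$ over $z=0$ and $z=\frac12+\eta$, with weight $2\sigma/(1-\eta)$ on the latter. The average of $s$ is $\sigma$, and that of $Q$ is $4\sigma+O(\eta)$. Hence $q^+\leq4\sigma+O(\eta)$. Next take $q=2-\eta$. If $z\leq\frac12$, then $s=0$, and $\alpha=\eta/2$ gives $h\leq\eta/2$. If $z>\frac12$, then $Q>2$, and $\alpha=1/\eta$ gives $h\leq0$. Hence $q^-\geq2-\eta$ for small $\eta$. Altogether,
\[
\int_0^1q^+(y)dy\leq8\sigma-2+O(\eta),\qquad\int_0^1q^-(y)dy\geq4\sigma-O(\eta).
\]
Use $\sigma^+:=\frac14-\frac\delta2$ for $q^+$ and $\sigma^-:=\frac\delta2$ for $q^-$. For small $\eta$, the first integral is then negative and the second is positive.

Let $\chi^\pm$ be periodic with $(\chi^\pm)''=q^\pm-\int_0^1q^\pm$, and set
\[
D(t,x):=[\eta/2,\au(x/\eps)],\qquad\Phi^\pm(t,x):=x+\sigma^\pm(T-t)+\eps^2\chi^\pm(x/\eps).
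\]
Since $\Phi^\pm_x=1+O(\eps)$, we have $\Phi^+_t+H^+[\Phi^+]\geq-C\eps$ and $\Phi^-_t+H^-[\Phi^-]\leq C\eps$, with $C$ independent of $\eps$ and $T$. Proposition \ref{pr:pde}$(i)$, applied to $\Phi^\pm\mp C\eps(T-t)$, gives
\[
V^+(0,0)\geq(\sigma^+-C\eps)T-C\eps^2,\qquad V^-(0,0)\leq(\sigma^-+C\eps)T+C\eps^2.
\]
Take $\eps$ small and apply Theorem \ref{th:values}.
\end{proof}

\subsection{Comments}

For $k(a)=ca^\gamma$, condition $(iii)$ of Theorem \ref{th:main} is $(\gamma-1)\nu\geq1$, which is \eqref{eq:power}. Exponents $\gamma\geq3/2$ therefore satisfy it for all risk aversions. Each $\gamma\in(1,3/2)$ violates it when the Principal is close enough to risk neutrality.

\vspace{0.5em}
The loss needs beliefs that vary. If $D$ is constant then, for every $k$,
\[
V^+(t,x)=V^-(t,x)=x+(T-t)\max_zh(\max D,z,1,0),
\]
because $h(\cdot,z,1,0)$ is non--increasing. This is why the loss does not appear in the ``non--learning'' model which \cite{MP} solves explicitly. With learning, the continuation value can be convex enough for volatility to benefit the pair when the piece rate is low, while it still harms them when the piece rate is high. Nature then answers weak incentives with a low variance, and strong incentives with a high one. When $S_p$ is concave, an intermediate rate protects the Principal against this at no cost. Otherwise, it need not.

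\section{Comparison with the literature and possible extensions}\label{sec:comp}

\begin{itemize}
\item[$(i)$] The Hamilton--Jacobi--Bellman--Isaacs equation of \cite[Section 4.3.3]{MP} has the same order of moves as $H^+$. It is related there to the Principal's value under assumptions of smoothness, dynamic programming, existence of optimisers and comparison. Theorem \ref{th:values}$(i)$, which serves as our benchmark, is a direct verification of this characterisation in the present setting. The 2018 preprint of \cite{VUCA} uses piecewise constant controls for the Principal in a model with separable utility, and expects that nothing is lost. By Theorem \ref{th:main}, the analogous statement is false in general in the exponential model.

\item[$(ii)$] Upper and lower values of stochastic differential games go back to Fleming and Souganidis \cite{FS}. S\^irbu \cite{Sirbu} proved that robust control with elementary feedback strategies leads to the lower equation, and noted that a controller who observes Nature's current choice obtains the upper one. Theorem \ref{th:values} rests on the same distinction. Here, however, the Principal chooses a function of sampled data, and $Z$ is determined between two dates by the Agent's own nonlinear equation. The upper bound also holds for every $Z$ with left limits. That the density of $\langle B\rangle$ cannot be approximated by step processes, in the setting of $G$--expectation, follows from Song \cite{Song}. Theorem \ref{th:main} tells when this has a price, and we know of no earlier criterion of this kind.

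\item[$(iii)$] When the Agent controls the volatility, Chiusolo and Hubert \cite{CH} found that contracts linear in $\langle B\rangle$ can be suboptimal. Chiusolo, Hubert, Possama\"i and Touzi \cite{CHPT} removed this duality gap by allowing more general processes $K$. The loss found here cannot be removed in that way, since $K$ is already unrestricted in $\Ureg$. Identity \eqref{eq:infconv} is the pointwise form of the inf--convolution formula of Bai and Buckdahn \cite{BB}.

\item[$(iv)$] A max--min Agent may have optimal efforts other than $a^\star(Z)$, because he has slack outside his worst case. Our results concern the response $a^\star(Z)$, and we make no claim about other selection rules. Path--dependent beliefs, multidimensional outputs and non--Lipschitz sampled salaries are not treated either.
\end{itemize}

\appendix
\section{Appendix}

Regularity without convexity is classical in one space dimension, see Kruzhkov \cite{Kru}. We include a proof, since our Hamiltonians are not smooth and grow quadratically in $p$. Let $\mathcal W$ be the space of functions $d$ with $d,d_t,d_x,d_{xx}\in L^2((0,T')\times\R)$. Let $\mathcal Ld:=d_t+b_2d_{xx}+b_1d_x+b_0d$, where the coefficients are Borel and bounded, and $m/2\leq b_2\leq M/2$. For $d\in\mathcal W$ and $\delta>0$,
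\begin{align}
\sup d^+&\leq C\big(\sup d^+(T',\cdot)+\|(\mathcal Ld)^-\|_{L^2}\big),\label{eq:ABP}\\
\|d\|_{C^\theta([0,T'-\delta]\times\R)}&\leq C_\delta\big(\|d\|_{L^2}+\|\mathcal Ld\|_{L^2}\big).\label{eq:KS}
\end{align}
Apart from $\delta$, the constants and $\theta$ depend only on the bounds on the coefficients and on an upper bound for $T'$. The first inequality is Krylov's parabolic Aleksandrov estimate, whose integrability exponent is $2$ in one space dimension. The second is the Krylov--Safonov estimate, with the supremum of $|d|$ bounded by applying \eqref{eq:ABP} after a cut--off in time. See \cite{KS} and \cite[Chapters 3 and 4]{Kry}.

\begin{proof}[Proof of Proposition \ref{pr:pde}]
\textbf{Step 1: reduction to a Lipschitz equation.} Let $L:=k'(a_{\max})$, and let $\Pi$ be the projection on $[0,L]$. Each $H$ is a min--max or a max--min, over $\alpha$ in $D$ or $D_A$ and $z\in[0,L]$, of
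\[
\tfrac\alpha2(q-\rho p^2)+s(z,p)-\tfrac{\alpha\kappa}2\big(z-\Pi(\lambda p)\big)^2,
\]
with $(\rho,\kappa)=(R_A,0)$ for $H^A$ and $(\rho,\kappa)=(r,\bar R)$ for $H^\pm$. Indeed, if $\lambda p\in[0,L]$, projecting $z$ on $[0,L]$ preserves $s$ and reduces the square. If $\lambda p\notin[0,L]$, then $z=\lambda p$ in the original formula and $z=\Pi(\lambda p)$ in the new one both maximise $s$ and cancel the square.

In particular, $H$ is locally Lipschitz in $p$, uniformly in $(t,x,q)$. In $(i)$ we thus have $\mathcal L(u-u')\geq0$ for an operator with $b_0=0$, and the maximum principle for bounded functions applies. This proves $(i)$ and uniqueness.

For $w=e^{-\rho u}$ the equation becomes $w_t+F(t,x,w,w_x,w_{xx})=0$, where $F$ is a max--min or a min--max of
\[
\frac\alpha2w_{xx}+a^\star(z)w_x+\rho k(a^\star(z))w+\frac{\rho\alpha\kappa}2\,w\Big(z-\Pi\Big(-\frac{\lambda w_x}{\rho w}\Big)\Big)^2.
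\]
We set the last term to $0$ for $w\leq0$. It has the form $w^+\chi(w_x/w)$, with $\chi$ Lipschitz and $\chi'$ compactly supported, so it is globally Lipschitz in $(w,w_x)$. Hence $F$ is positively homogeneous and Lipschitz in ${\bf w}=(w,w_x,w_{xx})$, with slope in $[m/2,M/2]$ in $w_{xx}$. It is Lipschitz in $(t,x)$ with constant $C|{\bf w}|$.

Fix $x_0\in\R$ and $N:=1+\rho\,{\rm Lip}(\varphi)$, and set $v:=e^{\rho\varphi(x_0)}w/\cosh(N(x-x_0))$. The equation for $v$ reads $v_t+\widetilde F[v]=0$, where $\widetilde F$ has the same properties as $F$. Its terminal value $g$ satisfies $|g|+|g'|\leq Ce^{-|x-x_0|}$. No constant depends on $x_0$.

\vspace{0.5em}
\textbf{Step 2: existence in $\mathcal W$.} We use a Cordes--type contraction. For $f\in L^2$, let $v^f\in\mathcal W$ solve $v_t+\frac M2v_{xx}=f$ with $v(T',\cdot)=g$, and put $\mathcal Tf:=\frac M2v^f_{xx}-\widetilde F[v^f]$. Write $\|f\|_\beta:=\|e^{-\beta(T'-t)}f\|_{L^2}$. For $d=v^f-v^{f'}$, the Fourier transform in $x$ and Young's inequality in $t$ give
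\[
\max\Big\{\tfrac M2\|d_{xx}\|_\beta,\ \sqrt{\beta M}\,\|d_x\|_\beta,\ \beta\|d\|_\beta\Big\}\leq\|f-f'\|_\beta.
\]
For $\beta\geq1$, $\mathcal T$ therefore has Lipschitz constant at most $1-m/M+C\beta^{-1/2}$. Taking $\beta$ large, we get a unique solution $v\in\mathcal W$, and $\|v\|_{\mathcal W}\leq C\|g\|_{H^1}\leq C$. By uniqueness, $w$ does not depend on $x_0$. The map $t\mapsto v(t,\cdot)$ is bounded in $H^1$ and $\frac12$--H\"older in $L^2$, so $v$ is uniformly continuous.

Take a smooth $\widetilde\varphi$ with $|\widetilde\varphi-\varphi|\leq1$ and bounded first and second derivatives. For large $C$, the functions $\widetilde\varphi\pm(1+C(T'-t))$ are a super-- and a subsolution of $u_t+H[u]=0$. Their transforms lie in $\mathcal W$, and can be compared with $v$ by \eqref{eq:ABP}. It follows that $w>0$, and that $u:=-\rho^{-1}\log w$ satisfies $|u-\varphi|\leq C$. In particular $1/C\leq v\leq C$ for $|x-x_0|\leq1$. Since $x_0$ is arbitrary, it suffices to prove the remaining bounds for $v$.

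\vspace{0.5em}
\textbf{Step 3: regularity.} Let $d$ be a difference quotient of $v$ in $x$ or in $t$, on a slightly shorter strip in the second case. By the properties of $\widetilde F$, there is an operator $\mathcal L$ as above with $|\mathcal Ld|\leq C(|v|+|v_x|+|v_{xx}|)$. Thus $d$ and $\mathcal Ld$ are bounded in $L^2$, uniformly in the increment. As $g'$ is bounded, \eqref{eq:ABP} bounds $v_x$ on the whole strip. By \eqref{eq:KS}, $v_x$ and $v_t$ are bounded and H\"older for $t\leq T'-\delta$. Solving the equation for $v_{xx}$ shows that the same holds for $v_{xx}$. This proves $(ii)$.

\vspace{0.5em}
\textbf{Step 4: smooth terminal values.} In case $(iii)$, $g$ is bounded in $H^3$, so $g_1:=-\widetilde F[g](T',\cdot)$ is bounded in $H^1$. Extend $\widetilde F$ as a constant in time after $T'$, and extend $v$ by
\[
v(T'+t,\cdot):=g+\int_0^te^{u\partial_{xx}}g_1\,du,\qquad0\leq t\leq1.
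\]
On the added strip, $v_t=e^{t\partial_{xx}}g_1$ and $v_{xx}=g''+v_t-g_1$. Hence $v,v_t,v_x,v_{xx}$ are all in $H^1$ in $(t,x)$ there. So is $f:=v_t+\widetilde F[v]$, and its trace at time $T'$ is $0$. Since $f=0$ before $T'$, we get $f\in H^1((0,T'+1)\times\R)$, with a norm controlled by $C_0$. Its difference quotients are bounded in $L^2$, so Step 3 applies on the longer strip. This gives the H\"older bounds up to $T'$.
\end{proof}

\end{document}
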